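# A Dichotomy for Approximating Boolean Constraint Satisfaction over Matroid Bases, with Unique Games Thresholds for Disjoint Cardinality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which Boolean maximum constraint satisfaction problems can be approximated within a constant factor when the true variables must form a base of a matroid. A constraint has a *corner* if all but two of its variables can be fixed so that exactly one of the four remaining assignments satisfies it. For every finite language without corners we give a randomized constant-factor algorithm that works over all matroids. For every other finite language, every constant factor is NP-hard.

The same dichotomy holds over any finite domain when the variables form arbitrarily many disjoint groups, each with a prescribed number of occurrences of every value. In this setting we also identify the best ratio under the Unique Games Conjecture as the integrality ratio of a semidefinite program. We attain it up to ε for a class that includes bounded-arity Max Sat, maximum coverage and hypergraph Max k-Cut with fixed k. We attain it up to a small additive error for all finite languages, and up to ε as an estimate of the optimal value for all finite Boolean languages. Unconditionally, we beat the ratio 1/2 for Max Cut with any number of disjoint cardinality constraints.

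**Keywords:** approximation algorithm, dichotomy, constraint satisfaction, matroid base, cardinality constraint, pipage rounding

## 1. Introduction

Without side constraints, a random assignment approximates every maximum constraint satisfaction problem of bounded arity within a constant factor. Equality constraints of assignment type change this. Ageev and Sviridenko (2004) introduced pipage rounding to obtain constant factors in their presence, and Calinescu et al. (2011) extended it to matroids. The method needs an objective that is convex along exchange directions and is comparable with a tractable relaxation.

These conditions are sufficient, and they leave two questions. For exactly which objectives does a constant-factor algorithm exist? When one exists, what is the best constant?

The main result of this paper answers the first question for all finite Boolean constraint languages over the bases of arbitrary matroids. Convexity is not the dividing line. Parity equations and equality constraints lack it and are approximable, whereas directed cuts have it and are not. The only obstruction is a conjunction of two variables inside a constraint.

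The paper is organized as follows. Section 2 describes our method, *partial freezing*. It uses no relaxation and makes a bounded number of calls to the greedy algorithm. Section 3 completes the dichotomy for matroid bases.

Section 4 treats arbitrary finite domains, with given sizes of parts in each of arbitrarily many disjoint groups. We prove the same dichotomy there. We then answer the second question under the Unique Games Conjecture, in the three senses listed in the abstract. This extends the theorem of Raghavendra (2008) to hard constraints on groups of unbounded size.

Section 5 shows that for Max Cut the resulting ratio is strictly greater than the 1/2 given by pipage rounding.

Our constants for general matroids are not claimed to be optimal. The thresholds of Section 4 are characterized but not evaluated numerically. Their hardness proof uses many groups, so it does not settle the case of a single cardinality constraint.

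## 2. Partial freezing: A general description

A *language* Γ is a finite set of rational-valued functions $f:D^k\to[0,1]$, not all zero. Here $|D|=q\ge2$, and all arities are at most $r$, where $r\ge2$. A *constraint* $C$ applies a function of Γ to a tuple of variables, with repetitions allowed, and has a weight $w_C>0$. We regard it as a function $f_C$ of the set $S_C$ of variables on which it really depends. It is *satisfied* when $f_C>0$. The *value* of an assignment is $\sum_C w_Cf_C$. For a vector $c$ and a set $S$ we write $c(S)=\sum_{i\in S}c_i$.

**Definition 1.** A constraint has a *corner* if one can restrict two of its variables to two values each, and fix the others, so that exactly one of the four remaining assignments satisfies it. A language is *corner-free* if no constraint formed from it has a corner.

**Lemma 1.** *Suppose that a constraint without corners is satisfied by $b$ but not by $a$. Then there is a variable $i$ such that replacing $a_i$ by $b_i$ in $a$ satisfies it.*

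**Proof.** Take a minimal set $T$ such that replacing $a$ by $b$ on $T$ satisfies the constraint. If $T$ contained two variables, then undoing either replacement or both would falsify it. This would be a corner. □

For the rest of this section $D=\{0,1\}$ and Γ is corner-free. The variables form the ground set $V$ of a matroid $M$ given by an independence oracle, and cl denotes its closure operator. We identify an assignment with its set of true variables. Let $F(B)$ be the total weight of the constraints satisfied by $B$.

For a base $B$ and a set $W\subseteq V$, let $\mathcal B(B,W)$ be the family of bases that agree with $B$ outside $W$. The variables outside $W$ are *frozen*. This family corresponds to the bases of a minor of $M$, so the greedy algorithm maximizes any linear function over it.

**Algorithm FREEZE.** Start with any base $B$ and perform the following step $r$ times.

1. Put each variable into $W$ independently with probability $1/r$.
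2. For $i\in W$, let $c_i$ be the total weight of the constraints $C$ that have $S_C\cap W=\{i\}$ and are satisfied by $B\triangle\{i\}$.
3. Find $\hat B\in\mathcal B(B,W)$ maximizing $c(\hat B\triangle B)$.
4. Find $B'\in\mathcal B(B,W)$ maximizing $|B'\triangle B|$, and continue with $B'$ in place of $B$.

Output the base with the largest $F$ among all bases encountered.

Fixing random variables to make the remaining problem linear is a familiar device; see, for example, Makarychev et al. (2014). On its own it fails here, because the matroid may force a second variable of a constraint to change together with the useful one. Line 4 deals with this case. We show that such a second variable is dropped from *every* farthest base, which brings the constraint closer to its optimal assignment.

**Correctness and analysis.** Fix a base $O$, and put $h_B(C)=|S_C\cap(B\triangle O)|$.

**Lemma 2.** *Consider one step, starting at $B$. Let $\mathcal C$ be any family of constraints satisfied by $O$, and let $\mathcal C'=\{C\in\mathcal C:h_{B'}(C)<h_B(C)\}$. With $K=er^2$,*

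$$w(\mathcal C)\le F(B)+2K\,\mathbb E F(\hat B)+K\,\mathbb E\,w(\mathcal C').\tag{1}$$

**Proof.** Put $X=B\setminus O$ and $Y=O\setminus B$. For each $C\in\mathcal C$ not satisfied by $B$, Lemma 1 gives $i(C)\in S_C\cap(X\cup Y)$ such that $B\triangle\{i(C)\}$ satisfies $C$. Divide these constraints into $\mathcal C^+$ and $\mathcal C^-$ according to whether $i(C)$ lies in $Y$ or in $X$. We shall prove

$$w(\mathcal C^+)\le K\,\mathbb E\big[F(\hat B)+w(\mathcal C'\cap\mathcal C^+)\big].\tag{2}$$

Negating all variables and passing to the dual matroid preserves the step and exchanges $\mathcal C^+$ with $\mathcal C^-$. So (2) also holds for $\mathcal C^-$, and (1) follows.

*Accepted elements.* For $i\in Y$, let $\gamma_i$ be the weight of the constraints in $\mathcal C^+$ with $i(C)=i$. Order $Y$ by nonincreasing γ. For $Z\subseteq V$ define

$$A(Z)=\big\{i\in Y\cap Z:\ i\notin \operatorname{cl}\big((B\setminus Z)\cup\{j\in Y\cap Z:j<i\}\big)\big\}.$$

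This is the greedy solution. It therefore has maximum γ-weight among the subsets of $Y\cap Z$ whose union with $B\setminus Z$ is independent.

The set $(B\setminus W)\cup A(W)$ can be completed from $B$ to a base in $\mathcal B(B,W)$. Every constraint counted in $c(\hat B\triangle B)$ is counted once and is satisfied by $\hat B$. Hence

$$F(\hat B)\ge c(\hat B\triangle B)\ge c(A(W)).\tag{3}$$

Let $W_0=W\cap(X\cup Y)$ and $\pi_i=\Pr[i\in A(W_0)]$. We claim that

$$\sum_{i\in Y}\gamma_i\pi_i\ge\gamma(Y)/r^2.\tag{4}$$

We use the exchange theorem of Greene and Magnanti (1975), applied in $M/(B\cap O)$. For every partition $X_1,\dots,X_r$ of $X$, it gives a partition $Y_1,\dots,Y_r$ of $Y$ such that each $(B\setminus X_k)\cup Y_k$ is a base.

Generate $W\cap X$ by coloring the elements of $X$ independently and uniformly with $r$ colors, and taking the class $X_k$ of an independent uniform color $k$. Then $\gamma(A(W_0))\ge\gamma(Y_k\cap W)$. The right side has expectation $\gamma(Y)/r^2$, which proves (4).

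*Useful sets.* Fix $C\in\mathcal C^+$, and write $S=S_C$ and $i=i(C)$. Call $Z$ *useful* for $C$ if

- $i\in A(Z)$;
- $Z\cap S\subseteq X\cup\{i\}$;
- $i\notin A(Z\setminus\{a\})$ for every $a\in Z\cap S\cap X$.

Suppose that $i\in A(W_0)$. Delete from $W$ the elements of $S$ outside $X\cup\{i\}$, and call the result $Z_1$. Then $Z_1\cap B\supseteq W_0\cap B$ and $Z_1\cap Y\subseteq W_0\cap Y$, so $i\in A(Z_1)$. Continue deleting elements of $S\cap X$ for as long as this is possible with $i$ still accepted. We reach a useful set $Z$ with $Z\subseteq W\subseteq Z\cup S$.

For a fixed useful $Z$ we have $|S\setminus Z|\le r-1$, and therefore

$$\Pr[Z\subseteq W\subseteq Z\cup S]=(1-1/r)^{-|S\setminus Z|}\Pr[W=Z]\le e\Pr[W=Z].$$

Summing over the useful sets gives

$$\Pr[W\text{ is useful for }C]\ge\pi_i/e.\tag{5}$$

*What a useful set achieves.* Let $W$ be useful for $C$. If $W\cap S=\{i\}$, then $C$ is counted in $c(A(W))$.

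Otherwise choose $a\in W\cap S\cap X$, and put $T=(B\setminus W)\cup\{j\in Y\cap W:j<i\}$. Then $i\notin\operatorname{cl}(T)$ and $i\in\operatorname{cl}(T\cup\{a\})$. The exchange property of closure gives

$$a\in\operatorname{cl}(T\cup\{i\})\subseteq\operatorname{cl}(B\triangle W).$$

The set $B'\cap(B\triangle W)$ spans $B\triangle W$. If it did not, we could add an element of $W\setminus B$ to it and complete the result from $B$. This would give a member of $\mathcal B(B,W)$ farther from $B$ than $B'$.

Since $a\notin B\triangle W$ and $B'$ is independent, it follows that $a\notin B'$. Thus the assignment on $S$ changes. All unfrozen variables of $S$ lie in $B\triangle O$, so every change on $S$ is toward $O$. Hence $C\in\mathcal C'$.

Combining the two cases with (3)–(5), we obtain

$$\mathbb E\big[F(\hat B)+w(\mathcal C'\cap\mathcal C^+)\big]\ge\sum_{i\in Y}\frac{\gamma_i\pi_i}{e}\ge\frac{w(\mathcal C^+)}{er^2}.\qquad\square$$

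**Theorem 1.** *For a corner-free Boolean language and any matroid, the output $\bar B$ of FREEZE satisfies $\mathbb E F(\bar B)\ge\frac14(er^2)^{-r}F(O)$ for every base $O$.*

**Proof.** Let $B_0,\dots,B_r$ be the successive current bases. Let $\mathcal C_0$ be the family of all constraints satisfied by $O$, and put $\mathcal C_{t+1}=\mathcal C_t'$. Members of $\mathcal C_t$ have $h_{B_t}\le r-t$, so $B_r$ satisfies every member of $\mathcal C_r$.

Write $L=\mathbb EF(\bar B)$. Applying Lemma 2 conditionally on the preceding steps gives

$$\mathbb E\,w(\mathcal C_t)\le(1+2K)L+K\,\mathbb E\,w(\mathcal C_{t+1})\quad(t<r),\qquad \mathbb E\,w(\mathcal C_r)\le L.$$

Since $1+2K\le3(K-1)$, these inequalities give $F(O)\le 3(K^r-1)L+K^rL\le4K^rL$. □

## 3. Constraint satisfaction over matroid bases

For a Boolean language Γ, the problem BASE(Γ) asks for a base of maximum value.

Earlier constant-factor results concern submodular objectives. Calinescu et al. (2011) obtain $1-1/e$ for monotone functions, and Lee et al. (2010) obtain $1/3-\varepsilon$ for symmetric ones. Makarychev et al. (2025) obtain 1/2 for Max Cut. Vondrák (2013) shows that general nonnegative submodular functions admit no constant factor over bases in the value oracle model.

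Classifications are known for a single cardinality constraint. Marx (2005) classifies parameterized satisfiability by a closure condition similar in spirit to Lemma 1. Ghoshal and Lee (2022) relate approximability to densest subhypergraph problems. We know of no previous classification over matroid bases.

**Theorem 2.** *Let Γ be a finite Boolean language. If Γ is corner-free, then BASE(Γ) has a randomized polynomial-time constant-factor approximation algorithm. Otherwise every constant factor is NP-hard, even for partition matroids.*

**Proof.** Let κ be the least positive value of a function in Γ. The value of a base $B$ lies between $\kappa F(B)$ and $F(B)$. Theorem 1 therefore gives the ratio $\frac\kappa4(er^2)^{-r}$.

For the converse we use the standard encoding of Label Cover. An instance is a bipartite graph with a relation $R_{uv}\subseteq\Sigma^2$ on each edge. For every η > 0 there is a finite Σ for which it is NP-hard to distinguish two cases: some labeling satisfies all edges, or none satisfies more than an η fraction (Arora et al., 1998; Raz, 1998).

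Take a corner whose two variables range over $\{a_1,b_1\}$ and $\{a_2,b_2\}$, with $(a_1,a_2)$ the satisfying pair. For each left vertex $u$, make a group of variables $x_{u\sigma}$, $\sigma\in\Sigma$. Require exactly one of them to equal $a_1$ and the others to equal $b_1$. Treat the right vertices in the same way with $a_2$ and $b_2$. Singleton groups supply the fixed values of the remaining variables. The feasible assignments are the bases of a partition matroid.

For each edge $uv$ and each $(\sigma,\tau)\in R_{uv}$, apply the corner to $x_{u\sigma},x_{v\tau}$ with weight one. Feasible assignments correspond to labelings. Their value is a fixed positive multiple of the number of satisfied edges. □

**Remark 1.** An affine subspace of $GF(2)^k$ cannot contain exactly three points of a two-dimensional face, and affineness survives repetition of variables. So Γ is corner-free whenever the zero sets of its functions are affine. This covers arbitrary mixtures of bounded-arity clauses, parity equations and not-all-equal constraints, with any signs. The directed cut $x\wedge\neg y$ is itself a corner.

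**Remark 2.** The ratio must decrease exponentially with $r$. Encode each variable of a Boolean predicate of arity $\lfloor r/2\rfloor$ by a pair of parallel elements. Declare the constraint satisfied whenever the two members of some pair are equal, which never happens in a base. No two zeros are adjacent, even after repeating variables, so there is no corner. By the $O(k/2^k)$ hardness for arity $k$ (Chan, 2016), some ratio $O(r2^{-r/2})$ is NP-hard for corner-free languages of arity $r$.

**Remark 3.** The general program of Ageev and Sviridenko has variables on the edges of a bipartite graph and upper bounds on the degrees. For it the classification is simpler. The condition is that every minimal satisfying set of every constraint has at most one element.

If this holds, choose $W$ and $c$ as in FREEZE with $B=\emptyset$. Take the better of the empty set and a feasible subset of $W$ of maximum $c$-weight. The second solution gains in expectation a $1/(er)$ fraction of the weight satisfied by the optimum but not by the empty set. If the condition fails, fixing variables to zero produces a conjunction of at least two variables. The reduction above then applies with at most one label per vertex. We leave open the classification for degree *equalities* on both sides.

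## 4. Constraint satisfaction with given sizes of parts

Now let $D$ be any finite domain. An instance $I$ of GSP(Γ) comes with a partition of its variables into groups $V_g$ and integers $p_{ga}\ge0$ with $\sum_ap_{ga}=|V_g|$. An assignment is feasible if exactly $p_{ga}$ variables of $V_g$ take the value $a$. Neither the number nor the sizes of the groups are bounded. We write $w(I)$ for the total weight. The *degree* $d_i$ is the weight of the constraints $C$ with $i\in S_C$, so $\sum_i d_i\le r\,w(I)$.

This model contains the coverage problem in Remark 2 of Ageev and Sviridenko (2004), for sets of bounded size. It also contains their hypergraph Max k-Cut problem, for fixed $k$ and bounded edges. For a single group, Raghavendra and Tan (2012) give a general semidefinite rounding method. Ghoshal and Lee (2023) convert integrality gaps for one group into conditional hardness, with a loss in the ratio.

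In each group we fix a most frequent prescribed value and call it the *default*.

**Theorem 3.** *Let Γ be a finite language over any finite domain. If Γ is corner-free, then GSP(Γ) has a randomized polynomial-time constant-factor approximation algorithm. Otherwise every constant factor is NP-hard.*

**Proof.** The reduction in Theorem 2 works over any domain.

For the algorithm, call a group *large* if it has at least $4qr$ variables. Freeze each small group at a uniformly random feasible assignment. In each large group, freeze a uniformly random set of $\lceil|V_g|/(2q)\rceil$ variables at the default. Keep only the constraints with at most one unfrozen variable. Maximizing their value is a transportation problem, which we solve exactly.

Let σ be optimal. For comparison, let each unfrozen variable that is non-default in σ keep its value. No count is exceeded, so this extends to a feasible assignment.

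Suppose that σ satisfies $C$. Consider the assignment equal to σ on small groups and to the default on large ones. By Lemma 1, it satisfies $C$ after at most one variable $i$ of a large group is switched to a non-default value $\sigma_i$.

With probability at least $q^{-4qr^2}(4q)^{-r}$, the small groups meeting $S_C$ agree with σ and the only unfrozen variable of $S_C$ is $i$, or there is none if no switch is needed. The comparison assignment then satisfies $C$, with payoff at least the least positive value in Γ. □

**The best ratio.** Let $\Omega_g$ be the set of feasible assignments of group $g$. The following program has a vector $v_{g\omega}$ for each $\omega\in\Omega_g$. It also has a distribution $\mu_C$ on the joint feasible assignments of the groups occurring in $C$.

$$\begin{aligned}\max\quad&\sum_Cw_C\,\mathbb E_{\mu_C}f_C\\ \text{s.t.}\quad&\|v_0\|=1,\qquad\sum_{\omega\in\Omega_g} v_{g\omega}=v_0,\qquad\langle v_{g\omega},v_{g\omega'}\rangle=0\quad(\omega\ne\omega'),\\ &\langle v_{g\omega},v_{h\omega'}\rangle=\Pr_{\mu_C}[g\text{ gets }\omega,\ h\text{ gets }\omega']\quad(g,h\text{ occurring in }C).\end{aligned}\tag{6}$$

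Denote its value by $\operatorname{sdp}(I)$, and put

$$\alpha(\Gamma)=\inf\{\operatorname{opt}(I)/\operatorname{sdp}(I):\operatorname{sdp}(I)>0\}.$$

Program (6) has exponential size in general, so its integrality ratio does not directly give an algorithm.

**Definition 2.** A language is *sensitive* if its functions take values in $\{0,1\}$ and no constraint $f_C$, as a function on $D^{S_C}$, has two zeros at Hamming distance one.

Clauses, parity equations and hypergraph $k$-cut constraints are sensitive.

**Theorem 4.** *Fix a finite language Γ and ε > 0, and put $\alpha=\alpha(\Gamma)$. There are randomized polynomial-time algorithms for GSP(Γ) that do the following.*

*(a) Find a feasible assignment of expected value at least $\alpha\operatorname{opt}(I)-\varepsilon w(I)$.*

*(b) If Γ is sensitive, find one of expected value at least $(\alpha-\varepsilon)\operatorname{opt}(I)$.*

*(c) If Γ is Boolean, compute a number that lies between $(\alpha-\varepsilon)\operatorname{opt}(I)$ and $\operatorname{opt}(I)$ with probability at least 3/4.*

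*Conversely, assume the Unique Games Conjecture of Khot (2002), and let $\alpha<\beta\le1$. There are constants $0<s<\beta c$ such that it is NP-hard to distinguish $\operatorname{opt}(I)\ge c\,w(I)$ from $\operatorname{opt}(I)\le s\,w(I)$.*

We use two published results on *ordinary* instances, meaning those without side constraints. Let Λ be a finite language and normalize the total weight to one. The basic semidefinite relaxation is (6) with variables in place of groups.

- **Raghavendra and Steurer (2009).** Suppose that $\operatorname{opt}\ge\alpha\operatorname{sdp}$ on all ordinary Λ-instances. Then for each η > 0 a randomized polynomial-time algorithm achieves expected value at least $\alpha\operatorname{sdp}-\eta$.
- **Raghavendra (2008).** Assume the Unique Games Conjecture. Let $J$ be an ordinary Λ-instance and let $0<2\eta<\operatorname{sdp}(J)-\operatorname{opt}(J)$. It is NP-hard to distinguish ordinary Λ-instances of optimum at least $\operatorname{sdp}(J)-\eta$ from those of optimum at most $\operatorname{opt}(J)+\eta$.

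**Lemma 3.** *Part (a) holds for groups of bounded size, and the converse in Theorem 4 holds.*

**Proof.** Groups of bounded size have finitely many types τ, where a type is a list of prescribed counts. Take the product $\prod_\tau\Omega_\tau$ as a new domain. Let Λ consist of the functions of at most $r$ such arguments obtained by applying a function of Γ to specified entries of specified components.

An ordinary Λ-instance $J$ unfolds into an instance $J^\circ$ of GSP(Γ), with one group for each variable and type. The assignments and their values are unchanged. Summing vectors over the other components shows that $\operatorname{sdp}(J^\circ)\ge\operatorname{sdp}(J)$. Hence $\operatorname{opt}(J)\ge\alpha\operatorname{sdp}(J)$.

In the other direction, a grouped instance $I$ gives an ordinary instance $\hat I$ with one variable per group, of which only one component is read. The optimum is the same. Fixing the unread components shows that $\operatorname{sdp}(\hat I)\ge\operatorname{sdp}(I)$.

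The first cited result, applied to $\hat I$, gives the algorithm. For hardness, fix $I$ with $\operatorname{opt}(I)<\beta\operatorname{sdp}(I)$. Apply the second result to $\hat I$ with a small η, and unfold the resulting instances. □

It remains to remove the bound on the group sizes. A group may contain variables of very different degrees and values of very different frequencies. We handle both by combining random splitting with shifting (Hochbaum and Maass, 1985).

**Lemma 4.** *For fixed ε > 0, one can construct in polynomial time a random instance $I'$ with the same weighted constraints as $I$ and with group sizes bounded in terms of $q,r,\varepsilon$. It satisfies $\mathbb E\operatorname{opt}(I')\ge\operatorname{opt}(I)-\varepsilon w(I)$. Any feasible assignment of $I'$ can be converted in polynomial time into one of $I$, losing at most $\varepsilon w(I)$.*

**Proof.** Fix an integer $k\ge4r/\varepsilon$ and a power of two $m\ge q^22^k$. Consider one group, with counts $p_a$. Number its variables $1,\dots,n$ by nonincreasing degree.

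For each power of two $T$ with $2\le T\le n$ we have $Td_T\le2\sum_{T/2\le i<T}d_i$. Call $T=2^j$ a *cut point* if $m\le T\le n$ and $j$ belongs to a chosen residue class modulo $k$. We can choose the class so that

$$\sum_{\text{cut points }T}Td_T\le 2d(V_g)/k.\tag{7}$$

The variables before the first cut point, or all variables if there is none, form one *cell*. It has fewer than $2^km$ members and may use the value $a$ at most $p_a$ times.

For each cut point $T$, divide the segment $[T,2^kT)\cap[1,n]$ into $N=T/m$ cells as follows. Break it into consecutive blocks of $N$ variables, the last possibly shorter. Distribute each block among the cells by an independent uniformly random injection. Each cell may use the value $a$ at most $\lceil p_a/N\rceil$ times. It has at most $\min\{2^km,\lceil n/N\rceil\}$ members, so its bounds can be met.

To obtain $I'$, cap each bound at the size of its cell and add dummy variables until the bounds become exact counts. The new groups have size at most $q2^km$.

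Fix an optimal assignment of $I$. In a cell of the segment starting at $T$, the count of the value $a$ is a sum of at most $2^km$ independent indicators. Its mean is at most $p_a/N$, so its expected excess over the bound is at most $\sqrt{2^km}\le m/q$. Thus at most $Nm=T$ variables of the segment need reassignment in expectation, each at a cost of at most $d_T$. By (7), the expected loss in the group is at most $2d(V_g)/k$.

Conversely, take a feasible assignment of $I'$. For each value $a$, keep its first $p_a$ occurrences in the original group and erase the others. Nothing is erased in the first cell. The segment starting at $T$ contains at most $p_a+N$ occurrences of $a$. The number of them that are erased is therefore at most $N$ plus the number of occurrences of $a$ before $T$.

In total, at most $qN+T\le2T$ variables of that segment are erased. Refill the erased variables to meet the counts. By (7), the loss is at most $4d(V_g)/k$. Summing over the groups proves both assertions. □

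Lemmas 3 and 4 give part (a). For part (b) we first keep only the variables of largest degree, as Manurangsi (2019) does for vertex coverage and Makarychev et al. (2025) do for cuts.

**Proof of part (b).** Fix an integer $K>2r+1$, and put $\theta=1/(K-1)$. Let $p_g$ be the prescribed number of non-default variables in $V_g$. Let $T_g$ consist of its $\min\{|V_g|,Kp_g\}$ variables of largest degree. Fix all other variables at the default by singleton groups, and call the new instance $I_K$. We claim that

$$\operatorname{opt}(I_K)\ge(1-2r\theta)\operatorname{opt}(I).\tag{8}$$

Take an optimal assignment, and let $R$ be its set of non-default variables outside the sets $T_g$. Reset them to the default. The resulting assignment $\sigma_0$ has some value $z_0\ge\operatorname{opt}(I)-d(R)$.

If $R$ meets $V_g$, then $T_g$ has at least $(K-1)p_g$ default variables. Give the missing values to a uniformly random set of $|R\cap V_g|$ of them. Let $R'$ be the union of these sets. The result is feasible for $I_K$, and $d(R')\ge d(R)$. A given variable belongs to $R'$ with probability at most θ, even conditionally on another given variable belonging to it.

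Put $n_C=\mathbb E|S_C\cap R'|\le r\theta$. If $\sigma_0$ falsifies $C$, then by sensitivity $C$ becomes satisfied whenever $|S_C\cap R'|=1$. This has probability at least $(1-r\theta)n_C$. If $\sigma_0$ satisfies $C$, it stays satisfied with probability at least $1-r\theta\ge(1-2r\theta)(1+n_C)$. The expected value is thus at least $(1-2r\theta)(z_0+\mathbb E\,d(R'))$, proving (8).

Delete the constraints that no feasible assignment of $I_K$ satisfies. They are found by enumerating the assignments of each $S_C$. We show that a uniformly random feasible assignment satisfies each remaining constraint with probability at least some $\delta=\delta(q,r,K)>0$.

In each nonempty $T_g$, two values have frequency at least $b=1/(qK)$. Suppose that $S_C$ contains a variable in a group of size at least $2r/b$. Given the other variables of $S_C$, it takes each of these two values with probability at least $b/2$, and one of them satisfies $C$. Otherwise $S_C$ meets at most $r$ groups, each of size less than $2r/b$, and the probability is at least $q^{-2r^2/b}$.

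The optimum is now at least δ times the remaining weight. Take $K$ so large that $2r\theta\le\varepsilon/2$, and apply part (a) with error $\varepsilon\delta/2$. □

**Proof of part (c).** Fix a large integer $m$. Consider a group of $n$ variables whose non-default value occurs $p\le n/2$ times. If $p<2m$, leave it unchanged. Otherwise partition it uniformly at random into $N=\lfloor p/m\rfloor$ cells of sizes $\lfloor n/N\rfloor$ or $\lceil n/N\rceil$. Prescribe $\lfloor p/N\rfloor$ or $\lceil p/N\rceil$ non-default values in each cell, with total $p$.

Each cell has at most $2m$ non-default values, and both of its prescribed counts are at least $m-2$. Every feasible assignment of the new instance $I'$ is feasible for $I$.

Take an optimal assignment of $I$. Repair each cell by flipping a uniformly random set of variables with the overrepresented value. Given that a variable $i$ lies in a specified cell, the other members are a uniform sample. The non-default count of the cell therefore has variance $O(m)$ and mean within $O(1)$ of its prescribed value. So $i$ is flipped with probability $O(m^{-1/2})$. Since payoffs are nonnegative,

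$$\mathbb E\operatorname{opt}(I')\ge\big(1-O(rm^{-1/2})\big)\operatorname{opt}(I).$$

For large $m$, Markov's inequality gives $\operatorname{opt}(I')\ge(1-\varepsilon/2)\operatorname{opt}(I)$ with probability at least 3/4.

In $I'$ we have $|\Omega_g|\le|V|^{2m}$, so (6) has polynomial size. Moreover,

$$\alpha\operatorname{opt}(I')\le\alpha\operatorname{sdp}(I')\le\operatorname{opt}(I')\le\operatorname{opt}(I).$$

We can recognize $\operatorname{opt}(I')=0$ by examining the constraints separately, and then output zero. Otherwise we output a sufficiently accurate lower approximation of $\alpha\operatorname{sdp}(I')$. □

## 5. Max Cut with many cardinality constraints

In this problem we seek a maximum weight cut whose first side contains exactly $p_g$ vertices of each group $V_g$. Makarychev et al. (2025) obtain the ratio $0.858-\varepsilon$ for a constant number of groups with $p_g\le|V_g|/2$. For an unbounded number of groups their guarantee is the pipage ratio 1/2.

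We show that the algorithm of Theorem 4(b) does better. The proof perturbs the marginals by a small Gaussian vector, as in Charikar and Wirth (2004) and Håstad (2008). Restoring the group constraints can cost as much as the perturbation gains. We show that this happens at only a bounded number of scales.

**Theorem 5.** *The cut language has $\alpha>1/2$. Consequently, for an absolute constant $\delta>0$, Max Cut with any number of cardinality constraints on disjoint groups has a randomized polynomial-time $(1/2+\delta)$-approximation algorithm.*

**Proof.** Ignore loops, and take an optimal solution of (6). The numbers $\|v_{g\omega}\|^2$ form a distribution on $\Omega_g$. For $i\in V_g$, put

$$x_i=\Pr[\omega_i=1],\qquad u_i=\sum_{\omega:\,\omega_i=1}v_{g\omega}-x_iv_0.$$

For $S\subseteq V_g$ we have $\|\sum_{i\in S}u_i\|^2=\operatorname{Var}\omega(S)$.

An edge $ij$ has multilinear value $f=x_i+x_j-2x_ix_j$ and semidefinite value $z=f-2\langle u_i,u_j\rangle$. Put $s=|x_i+x_j-1|$ and $t=|x_i-x_j|$. Then $0\le z\le1-s$, and

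$$2f-z=(1-s-z)+s(1-s)+t^2\ge z(1-z+t^2).\tag{9}$$

Call the edge *tight* if $z\ge15/16$ and $t\le1/4$. Let $Z$ be the total semidefinite contribution of the tight edges.

Pipage rounding turns any fractional point satisfying the group constraints into a feasible cut of at least its multilinear value (Ageev and Sviridenko, 2004). Hence (9) gives

$$\operatorname{opt}\ge\operatorname{sdp}/2+(\operatorname{sdp}-Z)/32.\tag{10}$$

We shall also prove that $\operatorname{opt}\ge(1/2+c)Z$ for an absolute constant $0<c\le1/4$. This suffices: use (10) when $Z\le(1-c)\operatorname{sdp}$, and the new bound otherwise.

Keep only the tight edges. Let $w_0$ be their total weight, $d_i$ the resulting degrees, and Φ their multilinear cut function. Then $w_0\ge Z$ and $\Phi(x)\ge Z/2$. Each tight edge has $x_i,x_j\in[1/4,3/4]$ and

$$-2\langle u_i,u_j\rangle=z-f\ge15/16-17/32>0.4.$$

Let ξ be a standard Gaussian vector. Put $\tilde y_i=x_i+\varepsilon\langle u_i,\xi\rangle$ if $d_i>0$, and $\tilde y_i=x_i$ otherwise. Then

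$$\mathbb E\,\Phi(\tilde y)\ge\Phi(x)+0.4\,\varepsilon^2w_0.$$

Clip $\tilde y$ to $[0,1]^V$ to obtain $\hat y$. Gaussian tails give $\|\hat y_i-\tilde y_i\|_{L^2}=O(\varepsilon^3)$, so clipping loses $O(\varepsilon^3)w_0$ in expectation.

Next repair each group. If its sum is too large, lower coordinates toward zero in order of increasing degree until the sum is $p_g$. If it is too small, raise them toward one in the same order. Call the result $y$.

For λ > 0, let $S=S_{g\lambda}=\{i\in V_g:d_i\ge\lambda\}$. The repair reaches $S$ only after all other coordinates of the group are exhausted. Its total change on $S$ is therefore at most the distance from $\hat y(S)$ to the interval

$$J_{g\lambda}=\big[\max\{0,p_g-|V_g\setminus S|\},\ \min\{p_g,|S|\}\big].$$

On the cube, Φ is $d_i$-Lipschitz in coordinate $i$. The expected loss from repair is thus at most $R(\varepsilon)+O(\varepsilon^3)w_0$, where

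$$R(\varepsilon)=\sum_g\int_0^\infty\mathbb E\operatorname{dist}\big(\tilde y(S_{g\lambda}),J_{g\lambda}\big)\,d\lambda.$$

Fix a nonempty $S=S_{g\lambda}$ and an endpoint of $J_{g\lambda}$, at distance $\eta|S|$ from $x(S)$. Every feasible ω has $\omega(S)\in J_{g\lambda}$. Its distance from the endpoint lies in $[0,|S|]$ and has mean $\eta|S|$, so $\operatorname{Var}\omega(S)\le\eta|S|^2$. Hence $\tilde y(S)$ is Gaussian with mean $x(S)$ and standard deviation $\sigma\le\varepsilon\sqrt\eta\,|S|$.

If η = 0, this variable never passes the endpoint. Otherwise its expected overshoot is at most

$$\min\Big\{\sigma,\frac{3\sigma^4}{(\eta|S|)^3}\Big\}\le\varepsilon^2|S|\min\{\rho,3\rho^{-2}\},\qquad\rho=\sqrt\eta/\varepsilon.$$

As ε ranges over the powers of two, the values $\min\{\rho,3\rho^{-2}\}$ sum to at most 6. There are two endpoints, and $\sum_g\int_0^\infty|S_{g\lambda}|\,d\lambda=2w_0$. Consequently

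$$\sum_{\varepsilon=2^{-j}}R(\varepsilon)/\varepsilon^2\le24w_0.$$

Fix 240 consecutive powers of two, small enough that the $O(\varepsilon^3)w_0$ terms total at most $0.1\,\varepsilon^2w_0$. One of them has $R(\varepsilon)\le0.1\,\varepsilon^2w_0$. For this ε,

$$\mathbb E\,\Phi(y)\ge\Phi(x)+0.2\,\varepsilon^2w_0\ge(1/2+0.2\,\varepsilon^2)Z.$$

Pipage rounding of $y$ gives the required bound, so $\alpha>1/2$. The cut language is sensitive, and Theorem 4(b) supplies the algorithm. □

**Remark 4.** The improvement certified by this proof is tiny. The algorithm itself approaches the true value of α, which is best possible under the Unique Games Conjecture unless NP ⊆ BPP.
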